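\documentclass{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fN}{\mathfrak{N}}

\begin{document}
\title{The best leading constant in the PAC-Bayes oracle inequality\\ for sparse neural networks}
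\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Steffen and Trabs have shown that the Gibbs posterior for sparse deep ReLU networks satisfies an oracle inequality with leading constant $4$. We determine the infimum of all leading constants that hold, uniformly over architectures, designs and confidence levels, at a fixed inverse temperature $\lambda=\tau n$. For Gaussian noise of variance $\sigma^2<1/(2\tau)$ and functions bounded by $C$, it equals
\[
\frac{4C^2\tau}{1-\exp(-4C^2\tau(1-2\tau\sigma^2))}>1,
\]
both for a posterior draw and for the posterior mean. A draw from the ordinary Bayes posterior admits no finite constant. The lower bounds use the original prior and a specially constructed high-dimensional design. They apply, for instance, to depth $\lceil\log_2n\rceil$ and every width between $4$ and $n/\log^6n$.
\end{abstract}

\section{Introduction}

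Frequentist guarantees for Bayesian neural networks often take the form of an oracle inequality: the excess risk is at most $\kappa$ times the approximation error of any sparse network, plus a remainder that is small for small networks. If the approximation error does not vanish, the leading constant $\kappa$ decides whether the method eventually predicts as well as the networks it is compared with. Steffen and Trabs \cite{ST} prove such an inequality with $\kappa=4$ for a draw from a Gibbs posterior and for the posterior mean. They remark that $4$ can be replaced by any $1+\eta>1$ if the constant in the remainder is enlarged.

In this paper we find the best leading constant $\kappa^*$ for their estimators at a given inverse temperature $\lambda=\tau n$. It is an explicit function of $\tau$, the clipping level and the moment generating function of the noise. At the temperature of \cite{ST} it is at most $6/5$, but it exceeds one for every $\tau>0$. The remark therefore holds only if $\tau$ is lowered together with $\eta$. At any fixed $\tau$ there are sequences of distributions, in growing dimension, under which a posterior draw is worse than a small network \emph{by an amount that does not vanish}, with probability tending to one. If $\kappa^*$ is finite, the posterior mean has the same best constant. Its failure occurs on a rare event, whose probability is nevertheless too large for the oracle inequality.

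\medskip

Inequalities of the type proved in \cite{ST} have been obtained for variational approximations by Ch\'erief-Abdellatif \cite{CA}, for a stochastic Langevin algorithm by Bieringer et al.\ \cite{BKST} and for dependent data by Alquier and Kengne \cite{AK}. Wang and Yang \cite{WY} refine the complexity term by singular learning theory. Leading constant one is available for the posterior mean in expectation and for fixed design, see Dalalyan and Tsybakov \cite{DT} and, for shallow networks, Tinsi and Dalalyan \cite{TD}. Our upper bound is a routine use of the exponential inequalities of Zhang \cite{Zh} and Catoni \cite{Ca}. The contribution lies in the matching lower bounds.

Two kinds of negative results are known. First, exponential weights on finite dictionaries are suboptimal in deviation, see Audibert \cite{Au}, Dai et al.\ \cite{DRZ} and Lecu\'e and Mendelson \cite{LM}. The gaps in these examples are of order $n^{-1/2}$ up to logarithms, so they exclude $\kappa=1$ but no $\kappa>1$. Second, Gr\"unwald and Langford \cite{GL} have shown that Bayesian and minimum description length classifiers can be inconsistent under misspecification, and Zhu and Srebro \cite{ZS} have determined the worst-case limiting error of the latter for every regularization parameter. These works are the closest to ours. They concern classification and choose the hypothesis class and the prior together with the distribution. Here both are prescribed.

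\medskip

From \cite{GL} we take the idea of a single good predictor competing with many slightly worse ones whose errors are independent. The obstacle is that a neural network can take a majority vote among the worse predictors at almost no cost in prior mass. Our main tool is a design under which no sparse network of a given width can do this, whatever its depth: every accurate network behaves as if it copied one predictor at a time. The posterior mean averages outside the network and needs a second idea. We choose the number of predictors just below the point where the Gibbs measure freezes, as in the random energy model of Derrida \cite{De}, and plant one of them by a change of measure.

\medskip

Section~\ref{sec:method} recalls the estimators, Section~\ref{sec:main} contains the results, and Section~\ref{sec:proofs} is devoted to the proofs.

\section{Estimation method}\label{sec:method}

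We work in the setting of \cite{ST}. The data $\mathcal D_n=(\X_i,Y_i)_{i\le n}$ are i.i.d.\ copies of $(\X,Y)\in\R^p\times\R$, where $Y=f(\X)+\eps$ and $\E[\eps\mid\X]=0$. The excess risk of a function $h$ and its empirical version are
\[
\cE(h)\coloneqq\|h-f\|_{L^2(\P^\X)}^2,\qquad
\cE_n(h)\coloneqq\frac1n\sum_{i=1}^n\big((Y_i-h(\X_i))^2-(Y_i-f(\X_i))^2\big).
\]
We write $|x|_q$ for the $\ell^q$-norm, $|x|_0$ for the number of non-zero entries, $x_+\coloneqq x\vee0$ and $[k]\coloneqq\{1,\dots,k\}$.

\subsection{Sparse neural networks}

A network with $L$ hidden layers of width $r$, clipped at $C\ge1$, maps $x^{(0)}=x\in\R^p$ to
\[
x^{(l)}=(W^{(l)}x^{(l-1)}+v^{(l)})_+\in\R^r,\quad l\in[L],\qquad
f_\theta(x)=(-C)\vee\big((W^{(L+1)}x^{(L)}+v^{(L+1)})\wedge C\big).
\]
The vector $\theta\in[-B,B]^P$, $B\ge1$, consists of the $P=(p+1)r+(L-1)(r+1)r+r+1$ weights and shifts. We abbreviate $\cE(\theta)=\cE(f_\theta)$ and $\cE_n(\theta)=\cE_n(f_\theta)$. For a non-empty active set $\cI\subseteq[P]$, let $\mathcal S_\cI$ be the set of parameters vanishing outside $\cI$, and let the oracle $\theta_\cI^*$ minimize $\cE$ over $\mathcal S_\cI$. We will use the Lipschitz bound from \cite[Section~4.2]{ST}:
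\begin{equation}\label{eq:lip}
|f_\theta(x)-f_{\theta'}(x)|\le4(2rB)^L(|x|_1\vee1)\,|\theta-\theta'|_\infty,\qquad\theta,\theta'\in[-B,B]^P.
\end{equation}

\subsection{Prior and posterior distribution}

Under the prior $\Pi$, a size $i\in[P]$ is drawn with probability proportional to $2^{-i}$, then a set $\cI$ of this size uniformly, and then $\theta$ uniformly from $\mathcal S_\cI$. In particular, each $\cI$ has probability at least $(2P)^{-|\cI|}$. We fix $\tau>0$ and put $\lambda=\tau n$. The Gibbs posterior is
\[
\Pi_\lambda(\cB\mid\mathcal D_n)\coloneqq\frac{Z(\cB)}{Z},\qquad Z(\cB)\coloneqq\int_\cB\e^{-\lambda\cE_n(\theta)}\,\Pi(\dd\theta),\qquad Z\coloneqq Z([-B,B]^P).
\]
The unknown $f$ cancels in the ratio. The two estimators are the draw $\widehat f_\lambda=f_{\widehat\theta}$ with $\widehat\theta\sim\Pi_\lambda(\cdot\mid\mathcal D_n)$ and the posterior mean $\bar f_\lambda=\int f_\theta\,\Pi_\lambda(\dd\theta\mid\mathcal D_n)$.

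\section{The best leading constant}\label{sec:main}

The answer depends on which noise distributions are admitted. Let $\fN$ be a non-empty family of centered laws on $\R$ which is closed under the reflection $z\mapsto-z$, and let $\psi(s)\coloneqq\sup_{\nu\in\fN}\int\e^{sz}\,\nu(\dd z)$. Throughout we suppose that $\psi(16\tau C)<\infty$.

\begin{assumption}\label{ass}
We have $\E[|\X|_2^2]\le pK$ for some $K\ge1$ and $\|f\|_\infty\le C$. The conditional law of $\eps$ given $\X$ belongs almost surely to $\fN$.
\end{assumption}

As in \cite{ST}, the constants may depend on $\tau$, $C$ and $\fN$ only. We thus call $(\kappa,\Xi)$ \emph{valid} for $\widetilde f\in\{\widehat f_\lambda,\bar f_\lambda\}$ if, for all $p,L,r,B,K$, all $n\ge2\vee r\vee B\vee K$, all distributions satisfying Assumption~\ref{ass} and all $\delta\in(0,1)$,
\begin{equation}\label{eq:oracle}
\cE(\widetilde f)\le\min_{\cI}\Big(\kappa\,\cE(\theta_\cI^*)+\frac\Xi n\big(|\cI|L\log(p\vee n)+\log(2/\delta)\big)\Big)
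\end{equation}
holds with probability at least $1-\delta$. Define
\begin{equation}\label{eq:kappa}
\varphi(u)\coloneqq\e^{-\tau u^2}\psi(2\tau u),\qquad
\kappa^*\coloneqq\sup_{0<u\le2C}\frac{\tau u^2}{(1-\varphi(u))_+},
\end{equation}
where division by zero gives $\infty$. Since $\psi\ge1$ and $x/(1-\e^{-x})\ge1+x/2$, we always have $\kappa^*\ge1+2C^2\tau$.

\begin{thm}[Best leading constant]\label{thm:main}~
\begin{enumerate}
\item[(i)] If $\kappa>\kappa^*$, there is a $\Xi$ such that $(\kappa,\Xi)$ is valid for $\widehat f_\lambda$ and for $\bar f_\lambda$.
\item[(ii)] If $\kappa<\kappa^*$, no pair $(\kappa,\Xi)$ is valid for $\widehat f_\lambda$. If $\kappa<\kappa^*<\infty$, no such pair is valid for $\bar f_\lambda$ either.
\end{enumerate}
\end{thm}

\begin{rem}
In \cite{ST}, $\fN$ consists of the centered laws with $\int|z|^k\,\nu(\dd z)\le\frac{k!}2\sigma^2\Gamma^{k-2}$ for $k\ge2$, and $1/\tau=16(C^2+\sigma^2)+16C(\Gamma\vee2C)$. Then $16\tau C<1/\Gamma$, and $\psi(s)\le1+s^2\sigma^2/(2-2s\Gamma)$ for $0\le s<1/\Gamma$. For $0<u\le2C$ this gives
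\[
\varphi(u)\le1-\tau u^2\big(1-2\tau C^2-\tfrac83\tau\sigma^2\big)\le1-\tfrac56\tau u^2 .
\]
Hence $1<\kappa^*\le6/5$ for exactly the model and the estimators of that paper.
\end{rem}

Part (ii) does not rest on a degenerate architecture. Consider any sequences $L=L_n$, $r=r_n$ and $B=B_n\in[1,n]$ with
\begin{equation}\label{eq:arch}
r\ge4,\qquad L\ge6+\log_2(Cr),\qquad(r+L)L\log^4n=o(n).
\end{equation}
For large $n$, this includes the depth $L=C_1\lceil\log_2n\rceil$ used in \cite{ST}, combined with any width $4\le r\le n/\log^6n$.

\begin{thm}[Lower bounds]\label{thm:lower}
Assume \eqref{eq:arch} and let $1\le\kappa<\kappa^*$. For each of the following statements there are a constant $c>0$, dimensions with $\log p=O(\log^4n)$, distributions satisfying Assumption~\ref{ass} with $K=1$, and active sets $\cI$ with $|\cI|L\log(p\vee n)=o(n)$ for which it holds.
\begin{enumerate}
\item[(i)] $\P\big(\cE(\widehat f_\lambda)>\kappa\,\cE(\theta_\cI^*)+c\big)\to1$ as $n\to\infty$.
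\item[(ii)] Suppose that $\kappa^*<\infty$ and that $\Xi>0$ is given in advance. For some $\delta_n\in(0,1)$ and all large $n$,
\[
\P\Big(\cE(\bar f_\lambda)>\kappa\,\cE(\theta_\cI^*)+\frac\Xi n\log(2/\delta_n)+c\Big)>\delta_n .
\]
\end{enumerate}
If in addition $L\ge5\log^3n$, the designs can be chosen in $[-1,1]^p$.
\end{thm}

By (i), no remainder that vanishes along these examples can make up for a constant below $\kappa^*$. The level $\delta_n$ in (ii) is $\frac14\e^{-c'n}$, where $c'>0$ is small in terms of $\Xi$. We claim nothing about the expected risk of $\bar f_\lambda$.

For Gaussian noise $\varphi(u)=\exp(-\tau u^2(1-2\tau\sigma^2))$, and the supremum in \eqref{eq:kappa} is attained at $u=2C$. This yields the following.

\begin{cor}[Gaussian noise]\label{cor:gauss}
Let $\fN=\{\mathcal N(0,\sigma^2)\}$ with $\sigma\ge0$. If $2\tau\sigma^2<1$, the infimum of the valid leading constants of both estimators is
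\[
\kappa^*=\frac{4C^2\tau}{1-\exp(-4C^2\tau(1-2\tau\sigma^2))}\ge1+2(C^2+\sigma^2)\tau .
\]
If $2\tau\sigma^2\ge1$, no pair $(\kappa,\Xi)$ is valid for $\widehat f_\lambda$.
\end{cor}

The case $2\tau\sigma^2=1$ is the ordinary Bayes posterior with the correct noise distribution. Tempering is therefore necessary for a draw to satisfy \eqref{eq:oracle}. Stronger tempering moves $\kappa^*$ towards one, but inflates the remainder.

\begin{cor}[Trade-off]\label{cor:trade}
Let $\kappa^*<\infty$. If $(1+\eta,\Xi)$ is valid for one of the two estimators, then
\[
\Xi\ge\frac1\tau\ge\frac{2C^2}\eta .
\]
\end{cor}

The order $1/\eta$ is attained as $\eta\to0$ by taking $\tau$ proportional to $\eta$, see Section~\ref{sec:upper}. Our results do not decide the boundary case $\kappa=\kappa^*$. They also leave open whether a smaller constant holds on subclasses not covered by Theorem~\ref{thm:lower}, such as fixed $p$ or the widths of order $n$ used for the adaptive rates in \cite{ST}.

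\section{Proofs}\label{sec:proofs}

We construct the distributions in Section~\ref{sec:design} and prove Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. The other results and two auxiliary lemmas are proved afterwards. Two elementary facts are used throughout. Since the laws in $\fN$ are centered and $\psi(16\tau C)<\infty$, Taylor's formula gives a constant $c_\psi$ with
\begin{equation}\label{eq:psi}
\psi(s)\le1+c_\psi s^2,\qquad|s|\le8\tau C.
\end{equation}
Moreover, conditioning on the design shows that
\begin{equation}\label{eq:annealed}
\E\big[\e^{-\lambda\cE_n(\theta)}\big]\le\E\big[\varphi(|f_\theta(\X)-f(\X)|)\big]^n,\qquad\text{which is at most }\e^{-\lambda\cE(\theta)/\kappa^*}\text{ if }\kappa^*<\infty.
\end{equation}

\subsection{A least favorable distribution}\label{sec:design}

Fix $d\in(0,2C]$, $\nu\in\fN$, $\rho\in[0,1)$ and $\gamma\in(0,1/2)$, none of which depends on $n$. Put
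\[
\alpha\coloneqq\frac1{\log^2n},\qquad T\coloneqq\e^{3\log^3n},\qquad k\coloneqq\Big\lceil\frac n{\log^4n}\Big\rceil,
\]
and let $M\ge2$ be an integer with $\log M=O(\log^4n)$, to be chosen later. One observation is generated from the following independent variables:
\begin{itemize}
\item $U\in\R^{r-2}$ with density proportional to $\e^{-|u|_1}$, a uniform \emph{cell} $G\in[k]$, and $\zeta\sim\nu$;
\item error indicators $\xi_0\sim\mathrm{Ber}(\rho\gamma)$ and $\xi_1,\dots,\xi_M\sim\mathrm{Ber}(\gamma)$;
\item uniform signs $b_0,b_1,b_3,b_4,b_5$;
\item magnitudes $V_l$, $l\in[6]\cup([k]\times[M])$, with the Pareto density $\alpha v^{-1-\alpha}$ on $[1,\infty)$.
\end{itemize}
Let $\chi(U)$ be the product of the signs of the entries of $U$, and set
\[
y\coloneqq b_0\chi(U),\qquad b_2\coloneqq b_0b_1(-1)^{\xi_0},\qquad b_{(g,j)}\coloneqq b_0b_3(-1)^{\xi_j},\qquad b_6\coloneqq b_0b_4b_5 .
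\]
Define the vector $z$ by $z_l=b_lV_l$ for $l\in[6]$ and $z_{(g,j)}=\one_{\{G=g\}}b_{(g,j)}V_{(g,j)}$. The covariate $\X$ arises from $(n^2U,z)$ by projecting the modulus of each non-zero entry onto $[1,T]$ and appending zeros up to the dimension $p\coloneqq\lceil T^2\rceil(r+4+kM)$. Then $|\X|_2^2\le p$. Since $y=\chi(U)b_4b_5b_6$ is a function of $\X$, the model
\[
f(\X)\coloneqq\tfrac d2\,y,\qquad\eps\coloneqq-y\zeta
\]
satisfies Assumption~\ref{ass}. For the last assertion of Theorem~\ref{thm:lower} we replace $\X$ by $\X/T$.

The exact value of $y$ is a product of $r+1$ signs. With $r$ signs one can form $\chi(U)b_1b_2$, which is wrong if $\xi_0=1$, or $\chi(U)b_3b_{(G,j)}$, which is wrong if $\xi_j=1$. We measure the error of a network on the same scale:
\[
\Delta_\theta\coloneqq\frac12-\frac{y\,f_\theta(\X)}d,\qquad w(x)\coloneqq\exp(-\tau d^2x^2+2\tau dx\zeta),\qquad w\coloneqq w(1),\qquad a\coloneqq\E[w].
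\]
An additional index $i$ refers to the $i$-th observation. Then $|d\Delta_\theta|\le2C$ and
\[
\cE(\theta)=d^2\,\E[\Delta_\theta^2],\qquad\e^{-\lambda\cE_n(\theta)}=\prod_{i=1}^nw_i(\Delta_{\theta,i}),\qquad\E[\log w]=-\tau d^2 .
\]

The first lemma says that the prior contains all these predictors, and that choosing one of the $M$ predictors in every cell costs essentially no more than $M^{-k}$.

\begin{lem}\label{lem:prior}
There is an active set with $|\cI|=O(r+L)$ and $\cE(\theta_\cI^*)\le d^2\rho\gamma$. Moreover, with a deterministic $o(n)$,
\[
Z\ge\exp\Big(-o(n)-\frac{2\tau}n\sum_{i=1}^n|\eps_i|\Big)\bar Z,\qquad\text{where}\qquad
\bar Z\coloneqq M^{-k}\sum_{j\colon[k]\to[M]}\ \prod_{i=1}^nw_i^{\xi_{j(G_i),i}} .
\]
\end{lem}

By \eqref{eq:arch}, this active set satisfies $|\cI|L\log(p\vee n)=o(n)$.

From now on $\gamma$ is sufficiently small in terms of all other fixed constants, and $n$ is sufficiently large in terms of $\gamma$. The constants in terms of the form $O(\gamma^x)$ do not depend on $\gamma$, $n$ or $\theta$. The second lemma is the core of the argument. It says that an accurate network copies the errors of a predictor whose index $J$ is chosen independently of the errors, and that it cannot switch between predictor $0$ and the others.

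\begin{lem}\label{lem:structure}
Suppose that $\varphi\le1$ on $[0,2C]$ and fix $\Lambda>0$. For every $\theta$ with $|\theta|_0\le n^2$ and $\E[\Delta_\theta^2]\le\Lambda\gamma$ there is an index $J\in\{0,\dots,M\}$, which is a function of $(G,V)$, with the following properties.
\begin{enumerate}
\item[(a)] Either $J=0$ a.s.\ or $J\ge1$ a.s. If $J=1$, then column $(G,1)$ of $W^{(1)}$ is non-zero.
\item[(b)] $\E[\Delta_\theta^2]\ge\E[\xi_J]-O(\gamma^{6/5})$ and $\E[\Delta_\theta\xi_1]\ge\gamma\,\P(J=1)-O(\gamma^{6/5})$.
\item[(c)] Uniformly over $H=w^{v(G)\xi_1-u\xi_0}$ with $u\in\{0,1\}$ and $v\colon[k]\to[0,1]$,
\[
\E[w(\Delta_\theta)H]\le\E[w^{\xi_J}H]+O(\gamma^{6/5}).
\]
\end{enumerate}
\end{lem}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We say that a non-negative random sequence $A_n$ has \emph{exponent at most $x$} if $\log A_n\le n\gamma(x+O(\gamma^{1/5}))$ with probability tending to one, and we define \emph{exponent at least $x$} analogously. If $Z(\cB)$ has exponent at most $x$ and $Z$ has exponent at least $x'$, where $x<x'$ do not depend on $\gamma$, then the posterior mass of $\cB$ tends to zero in probability.

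The set $\{|\theta|_0>n^2\}$ has prior mass at most $2^{1-n^2}$. The expectation of $\e^{-\lambda\cE_n(\theta)}$ is at most $\e^{O(n)}$ uniformly in $\theta$, under $\P$ as well as under the measure $\Q$ below. This set is therefore negligible, and we only consider $|\theta|_0\le n^2$. Classes of parameters described in terms of $J$ may be replaced by the Borel sets defined by the moment bounds that we derive for them.

If $\varphi\le1$ on $[0,2C]$, then by \eqref{eq:kappa} and $1\le\kappa<\kappa^*$ we can choose $d$, $\nu$ and $\rho$ such that
\begin{equation}\label{eq:choice}
0\le\frac{1-a}{\tau d^2}<\rho<\frac1\kappa .
\end{equation}

\subsubsection{The posterior draw}

Take $M=\lceil n^2\gamma^{-2n/k}\rceil$. We have
\[
\bar Z=\prod_{g=1}^k\frac1M\sum_{j=1}^M\prod_{i:G_i=g}w_i^{\xi_{j,i}}.
\]
By Chernoff's bound, with probability tending to one no cell contains more than $2n/k$ observations. Condition on such $(G_i,\zeta_i)_{i\le n}$. The $M$ summands of cell $g$ are i.i.d.\ with mean $\mu_g=\prod_{i:G_i=g}(1-\gamma+\gamma w_i)$. Their second moment is at most $\gamma^{-2n/k}\mu_g^2$, because $\gamma(1-\gamma+\gamma w^2)\le(1-\gamma+\gamma w)^2$. By Chebyshev's inequality, with conditional probability at least $1-4k/n^2$,
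\[
\bar Z\ge2^{-k}\prod_{i=1}^n(1+\gamma(w_i-1)).
\]
Now $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $\E[w^2]<\infty$. The law of large numbers and Lemma~\ref{lem:prior} show that $Z$ has exponent at least $a-1$.

Suppose first that $\varphi\le1$ on $[0,2C]$, and use \eqref{eq:choice}. Fix $\rho'\in(\kappa\rho,1)$ and let $\cB=\{\theta:\E[\Delta_\theta^2]\le\rho'\gamma\}$. For $\theta\in\cB$, Lemma~\ref{lem:structure}(b) excludes $J\ge1$. Thus $J=0$, and (c) gives $\E[w(\Delta_\theta)w^{-\xi_0}]\le1+O(\gamma^{6/5})$. In
\begin{equation}\label{eq:factor}
Z(\cB)=\prod_{i=1}^nw_i^{\xi_{0,i}}\cdot\int_\cB\prod_{i=1}^nw_i(\Delta_{\theta,i})w_i^{-\xi_{0,i}}\,\Pi(\dd\theta)
\end{equation}
the first factor has exponent at most $-\tau d^2\rho$ by the law of large numbers, and the second has exponent at most $0$ by Markov's inequality. Since $-\tau d^2\rho<a-1$, the posterior mass of $\cB$ vanishes. With probability tending to one,
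\[
\cE(\widehat f_\lambda)>d^2\rho'\gamma\ge\kappa\,\cE(\theta_\cI^*)+d^2(\rho'-\kappa\rho)\gamma .
\]

If instead $\varphi(d)>1$ for some $d\le2C$, choose $\nu$ with $a>1$ and take $\rho=0$, so that $\cE(\theta_\cI^*)=0$. By \eqref{eq:psi} and \eqref{eq:annealed}, $Z(\{\cE\le c_1\gamma\})$ has exponent at most $4\tau^2c_\psi c_1$. This is smaller than $a-1$ for small $c_1>0$, which proves (i) in this case too.

\subsubsection{The posterior mean}

Let $\kappa^*<\infty$. Then $\varphi\le1$ on $[0,2C]$, and we use \eqref{eq:choice} again. The function $m(x)\coloneqq\E[w^x]-1$ is convex and differentiable on $[0,2]$, with $m(0)=0$ and $m(1)=a-1$. As $w$ is not a.s.\ equal to one,
\[
\iota\coloneqq m'(1)-m(1)=\E[w\log w-w+1]>0 .
\]
Choose $\eta\in(0,1/3)$ with $(1-3\eta)^2>\kappa\rho$, and then $t\in(0,1)$ so small that
\begin{equation}\label{eq:t}
2\Xi t\iota<d^2\big((1-3\eta)^2-\kappa\rho\big)\qquad\text{and}\qquad m(1+t)\le m(1)+tm'(1)+\tfrac12\eta t\iota .
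\end{equation}
This time we take $M=\lceil\exp((1-t)\iota\gamma n/k)\rceil$. Let $\Q$ be the measure under which the observations, including their latent variables, are i.i.d.\ with density $w^{\xi_1}/a_\gamma$ relative to $\P$, where $a_\gamma\coloneqq1+\gamma m(1)$. Exponents now refer to $\Q$, while $\E$ and $\cE$ still refer to $\P$.

\smallskip\noindent\emph{Step 1: The normalizing constant.}
Keep only the term $j\equiv1$ in $\bar Z$. Since $\E_\Q[\xi_1\log w]=\gamma m'(1)/a_\gamma$, Lemma~\ref{lem:prior} shows that $Z$ has exponent at least
\begin{equation}\label{eq:Zexp}
-(1-t)\iota+m'(1)=m(1)+t\iota>-1 .
\end{equation}

\noindent\emph{Step 2: Inaccurate networks.}
Put $\Lambda=\kappa^*(3+\psi(8\tau C))/(\tau d^2)$. If $\E[\Delta_\theta^2]>\Lambda\gamma$, then
\[
\E_\Q[w(\Delta_\theta)]\le a_\gamma^{-1}\big(\E[w(\Delta_\theta)]+\gamma\psi(8\tau C)\big)
\le\e^{2\gamma}\big(1-\tau d^2\Lambda\gamma/\kappa^*+\gamma\psi(8\tau C)\big)\le\e^{-\gamma}.
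\]
These parameters contribute exponent at most $-1$. Lemma~\ref{lem:structure} applies to all others.

\smallskip\noindent\emph{Step 3: Networks with $J=0$.}
Property (c) with $H=w^{\xi_1-\xi_0}$ gives $\E_\Q[w(\Delta_\theta)w^{-\xi_0}]\le1+O(\gamma^{6/5})$. Also, $\E_\Q[\xi_0\log w]=-\tau d^2\rho\gamma+O(\gamma^2)$. As in \eqref{eq:factor}, these parameters contribute exponent at most $-\tau d^2\rho<m(1)$.

\smallskip\noindent\emph{Step 4: Networks with $J\ge1$.}
Let $S\subseteq[k]$ be the set of cells $g$ for which column $(g,1)$ of $W^{(1)}$ is non-zero. Write $s=|S|/k$ and $\pi=\P(J=1)$. By (a), $J=1$ implies $G\in S$, so $\pi\le s$. For a given $S$ we factor out $\prod_ih_i$ as in \eqref{eq:factor}, where $h\coloneqq w^{(1-t)\xi_1\one_{\{G\in S\}}}$. Three estimates are needed.

First, an active set of size at most $n^2$ contains $|S|$ prescribed indices with probability at most $(n^2/P)^{|S|}$. Since $P\ge pr$ and $p\ge n^2M$, the parameters with a given $S$ have prior mass at most
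\begin{equation}\label{eq:one}
(rn^2/P)^{|S|}\le M^{-|S|}\le\exp\big(-n\gamma\,s(1-t)\iota\big).
\end{equation}
Second, under $\Q$ the sum of $\xi_{1,i}\log w_i$ over one cell has variance $O(n/k)$. The absolute deviations of all $k$ sums from their means add up to $O_\Q(\sqrt{nk})=o_\Q(n)$. Hence, simultaneously for all $S$,
\begin{equation}\label{eq:two}
\sum_{i=1}^n\log h_i=n\gamma\big(s(1-t)m'(1)+O(\gamma)\big)+o_\Q(n).
\end{equation}
Third, apply (c) with $u=0$, $v=t$ on $S$ and $v=1$ off $S$. As $(G,J)$ is independent of $(\xi,\zeta)$,
\begin{align}
\E_\Q[w(\Delta_\theta)/h]&\le a_\gamma^{-1}\E\big[w^{\xi_J+v(G)\xi_1}\big]+O(\gamma^{6/5})\notag\\
&=1+\gamma\big(\pi(m(1+t)-m(1))+(s-\pi)m(t)+(1-s)m(1)\big)+O(\gamma^{6/5})\notag\\
&\le1+\gamma\big(\pi t\iota+(1-s(1-t))m(1)+\tfrac12\eta t\iota\big)+O(\gamma^{6/5}),\label{eq:three}
\end{align}
where we used \eqref{eq:t} and $m(t)\le tm(1)$. When the exponents from \eqref{eq:one}--\eqref{eq:three} are added, all terms containing $s$ cancel. By Markov's inequality and a union bound over the $2^k=\e^{o(n)}$ sets $S$, the parameters with $\pi\le\pi_0$ contribute exponent at most
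\begin{equation}\label{eq:pi}
m(1)+(\pi_0+\eta/2)\,t\iota .
\end{equation}

\noindent\emph{Step 5: The risk under $\Q$.}
Compare Steps 2--4, for $\pi_0=1-\eta$, with \eqref{eq:Zexp}. In $\Q$-probability, the posterior concentrates on parameters with $\pi>1-\eta$. By (b) they satisfy $\E[\Delta_\theta\xi_1]\ge(1-2\eta)\gamma$. Since $\Delta_\theta$ is bounded and affine in $f_\theta$, the error $\bar\Delta$ of $\bar f_\lambda$ at a new observation satisfies $\E[\bar\Delta\xi_1\mid\mathcal D_n]\ge(1-3\eta)\gamma$ with $\Q$-probability tending to one. By the Cauchy--Schwarz inequality,
\[
\Q(\mathcal V)\to1\qquad\text{for}\qquad\mathcal V\coloneqq\big\{\cE(\bar f_\lambda)\ge(1-3\eta)^2d^2\gamma\big\}.
\]

\noindent\emph{Step 6: Return to $\P$.}
The calculation in Step 4 also bounds $\bar Z$. Indeed, for $j\colon[k]\to[M]$ put $J=j(G)$ and $S=j^{-1}(1)$. The proportion of maps with a given $S$ is at most $M^{-|S|}$, and \eqref{eq:three} holds with $\xi_J$ in place of $\Delta_\theta$. So $\bar Z$ has exponent at most \eqref{eq:pi} with $\pi_0=1$, and
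\[
\Q(\mathcal V')\to1\qquad\text{for}\qquad\mathcal V'\coloneqq\mathcal V\cap\big\{a_\gamma^{-n}\bar Z\le\e^{2t\iota\gamma n}\big\}.
\]
Relabeling the $M$ predictors separately in each cell preserves $\P$, $f$, $\Pi$ and $\bar Z$, and hence $\mathcal V'$. Averaging the density $a_\gamma^{-n}\prod_iw_i^{\xi_{1,i}}$ of $\Q$ over these relabelings gives
\[
\Q(\mathcal V')=\E\big[a_\gamma^{-n}\bar Z\,\one_{\mathcal V'}\big]\le\e^{2t\iota\gamma n}\,\P(\mathcal V).
\]
Thus $\P(\mathcal V)>\delta_n\coloneqq\frac14\e^{-2t\iota\gamma n}$ for large $n$. Finally,
\[
\kappa\,\cE(\theta_\cI^*)+\frac\Xi n\log(2/\delta_n)\le(\kappa\rho d^2+2\Xi t\iota)\gamma+o(1),
\]
which by \eqref{eq:t} stays below $(1-3\eta)^2d^2\gamma$ by a positive constant.\hfill\qed

\subsection{Remaining proofs for Section~\ref{sec:main}}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:upper}

Part (ii) follows from Theorem~\ref{thm:lower}, since validity is preserved when $\kappa$ increases and $\kappa^*>1$.

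For (i), Fubini's theorem and \eqref{eq:annealed} give $\E[Z\exp(\lambda\cE(\widehat f_\lambda)/\kappa^*)]\le1$. By Jensen's inequality the same holds for $\bar f_\lambda$. Each estimator therefore satisfies, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:up}
\cE(\widetilde f)\le\frac{\kappa^*}\lambda\big(\log(2/\delta)-\log Z\big).
\end{equation}
Choose $\eta\in(0,1]$ with $(1+\eta)^2\kappa^*\le\kappa$. Fix $\cI$, and let $\Theta$ be the set of $\theta\in\mathcal S_\cI$ with $|\theta-\theta_\cI^*|_\infty\le h\coloneqq(8(2rB)^LpKn)^{-1}$. By \eqref{eq:lip},
\[
\sup_\Theta\cE\le(1+\eta)\cE(\theta_\cI^*)+\frac2{\eta n^2},\qquad
-\log\Pi(\Theta)\le|\cI|\log(4PB/h)\le c_0|\cI|L\log(p\vee n)
\]
with an absolute constant $c_0$. By \eqref{eq:psi} there is a $\mu>0$, proportional to $\eta$, such that $\e^{\mu u^2}\psi(2\mu u)\le1+(1+\eta)\mu u^2$ for $|u|\le2C$. Hence $\E[\exp(n\mu\cE_n(\theta))]\le\exp(n\mu(1+\eta)\cE(\theta))$. By Jensen's and Markov's inequalities, with probability at least $1-\delta/2$,
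\[
\frac1\lambda\log\frac{\Pi(\Theta)}Z\le\int\cE_n(\theta)\,\Pi(\dd\theta\mid\Theta)\le(1+\eta)\sup_\Theta\cE+\frac{\log(2/\delta)}{n\mu}.
\]
Together with \eqref{eq:up}, this gives the bound in \eqref{eq:oracle} for the set $\cI$, with $\Xi$ an absolute multiple of $\kappa^*(1/\tau+1/\mu+1/\eta)$. The minimizing $\cI$ does not depend on the data, which proves (i). Finally, \eqref{eq:psi} shows that $\kappa^*=1+O(\tau)$ as $\tau\to0$. For $\tau$ proportional to $\eta$ we thus obtain the leading constant $1+O(\eta)$ with $\Xi=O(1/\eta)$.\hfill\qed

\subsubsection{Proof of Corollary~\ref{cor:trade}}

Theorem~\ref{thm:main} gives $\eta\ge\kappa^*-1\ge2C^2\tau$. For the bound on $\Xi$, take $L=r=B=1$, $p=\lceil n^{\log n}\rceil$, $\X=0$ and any noise law in $\fN$. Fix $t\in(0,1/2)$ and let $f\equiv u>0$ with $\lambda u^2=(1-2t)\log p$. For large $n$, the active set consisting of the output shift has $\cE(\theta_\cI^*)=0$.

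Let $\cB$ be the set where the output weight or the output shift is non-zero. The prior mean of $|\cI|$ is at most $2$, so $\Pi(\cB)\le4/p$, and $\E[Z(\cB)]\le4/p$ by \eqref{eq:annealed}. Off $\cB$ we have $f_\theta=0$ and $\lambda\cE_n(\theta)=(1-2t+o_\P(1))\log p$. With probability tending to one, $\cB$ thus has posterior mass at most $p^{-t}=o(u)$, and both estimators have excess risk $(1+o(1))u^2$. Now \eqref{eq:oracle} with $\delta=1/2$ implies $\Xi\ge(1-2t)/\tau$. Let $t\to0$.\hfill\qed

\subsection{Proofs of the auxiliary results}

\subsubsection{Proof of Lemma~\ref{lem:prior}}

Let $s=1$, or $s=1/T$ for the rescaled design. In both cases $L\ge6+\log_2(Cr/s)$ for large $n$. Suppose that the $r$ neurons of the first layer receive inputs $u_1,\dots,u_r$ of modulus at least $s/2$, of which $N$ are negative. We compute $\frac d2(-1)^N$ with $O(r+L)$ further parameters in $[-1,1]$.

Put $h=s/(2r)$. Layer 2 computes $(s/2-(u_l)_+)_+=\frac s2\one_{\{u_l<0\}}$ for $l\in[r]$. Layer 3 computes their average $hN$, and layer 4 the values $h(N-l)_+$ for $l=0,\dots,r-1$. Since
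\[
\one_{\{N\text{ odd}\}}=N+2\sum_{l=1}^{r-1}(-1)^l(N-l)_+,
\]
layer 5 can hold two copies each of $\frac h2\one_{\{N\text{ odd}\}}$ and $\frac h2\one_{\{N\text{ even}\}}$. Every further layer doubles these four values by adding the copies. The output weights are $\pm d/(2^{L-4}h)\in[-1,1]$.

Let $r-2$ of the inputs be the coordinates of $\X$ that stem from $U$. If the other two are the coordinates stemming from $z_1$ and $z_2$, then $\Delta_\theta=\xi_0$. This proves the first claim.

For $j\colon[k]\to[M]$, use instead the coordinate stemming from $z_3$ and a linear combination of those stemming from $z_{(g,j(g))}$, $g\in[k]$, with arbitrary coefficients in $[1/2,1]$. Only the term $g=G$ is non-zero, so $\Delta_\theta=\xi_{j(G)}$. Let $\Theta_j$ be obtained by also varying the other $O(r+L)$ active parameters within $[-B,B]$ by at most $h'=(4(2rB)^Lpn)^{-1}$. The sets $\Theta_j$ are disjoint. Since $\log(2P)=\log M+O(\log^3n)$, we obtain from \eqref{eq:arch} and $k\log^3n=o(n)$ that
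\[
\Pi(\Theta_j)\ge(8PB)^{-k}\Big(\frac{h'}{4PB}\Big)^{O(r+L)}\ge M^{-k}\e^{-o(n)} .
\]
By \eqref{eq:lip} and $|\X|_1\le p$, the variation changes each output by at most $1/n$, and hence $\lambda\cE_n$ by at most $\frac\tau n\sum_i(4C+2|\eps_i|)$. Summing $Z(\Theta_j)$ over $j$ completes the proof.\hfill\qed

\subsubsection{Proof of Lemma~\ref{lem:structure}}

All terms $o(1)$ refer to $n\to\infty$ and are uniform in $\theta$, so they can be absorbed in any power of $\gamma$. We only use that $f_\theta(x)$ is a function of $W^{(1)}x$ bounded by $C$. In particular, the scaling of the design is irrelevant. At most $n^2$ columns of $W^{(1)}$ are non-zero, $\P(V_l>T)=n^{-3}$, and each entry of $n^2U$ has modulus outside $[1,T]$ with probability at most $2n^{-2}$. Up to an event of probability $o(1)$, we may therefore evaluate the network at $(n^2U,z)$ instead of $\X$. We denote the resulting error by $\Delta$, so that $\E[\Delta^2]=O(\gamma)$.

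We need two changes of variables. For $v\in\R^{r-2}$ and $h\ge0$, the form of the density of $U$ and the independence of its entries give
\begin{equation}\label{eq:laplace}
\E[h(U-v)]\le\e^{|v|_1}\E[h(U)],\qquad\P\big(\chi(U-v)\ne\chi(U)\big)=\tfrac12\big(1-\e^{-|v|_1}\big).
\end{equation}
Next, let $\Psi$ be an affine map which sends a set $E$ of values of $V$ into itself and changes at most three coordinates. Suppose that these satisfy $|\Psi_l(V)/(R_lV_l)-1|\le1/n$ on $E$ with constants $R_l\in[2,n^5]$, and that $\Psi$ has determinant $\prod_lR_l$. Substitution in the Pareto density yields, for $h\ge0$,
\begin{equation}\label{eq:pareto}
\E[h(\Psi V)\one_E(V)]\le\big(n^{5\alpha}(1+1/n)^2\big)^3\,\E[h(V)\one_E(V)]=(1+o(1))\,\E[h(V)\one_E(V)].
\end{equation}
Note also that if two inputs have the same output but opposite $y$, then their errors add up to one, and so their squared errors add up to at least $1/2$.

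\smallskip\noindent\emph{Step 1: The vector $U$ occupies $r-2$ dimensions.}
Suppose that the block of $W^{(1)}$ acting on $U$ has a kernel vector $v$ with $|v|_1=1$. Comparing $U$ with $U-v$ and using \eqref{eq:laplace}, we get $(1+\e)\E[\Delta^2]\ge(1-\e^{-1})/4$. This is impossible for small $\gamma$. The block thus has rank $r-2$, and after a change of basis in $\R^r$ the output takes the form
\[
F(U+Az,\,Wz),
\]
where $|F|\le C$ and the matrix $W$ has two rows. We denote the columns of $A$ and $W$ by $A_l$ and $W_l$.

Let $\mathcal A$ be the set of $l\in[6]\cup(\{G\}\times[M])$ whose column in $W^{(1)}$ is non-zero. Among the sets $\cJ\subseteq\mathcal A$ for which $(W_l)_{l\in\cJ}$ is a basis of the span of $(W_l)_{l\in\mathcal A}$, choose the one for which the vectors $V_lW_l$ span the largest volume. It is a.s.\ unique and has at most two elements. It is empty if the span is $\{0\}$. For $m\in\mathcal A\setminus\cJ$ write $W_m=\sum_{l\in\cJ}\beta_{lm}W_l$. Maximality and Cramer's rule give
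\begin{equation}\label{eq:cramer}
|\beta_{lm}|V_m\le V_l .
\end{equation}
Define
\[
A_m'\coloneqq A_m-\sum_{l\in\cJ}\beta_{lm}A_l,\qquad D\coloneqq\max_{m\in\mathcal A\setminus\cJ}|A_m'|_1V_m,
\]
with $\max\emptyset=0$. Both $\cJ$ and $D$ are functions of $(G,V)$. In Steps 2 and 3 we condition on $G$, $\xi$ and all signs $b_l$, which are independent of $(U,V)$.

\smallskip\noindent\emph{Step 2: The quantity $D$ is rarely large.}
Let $E$ be the event that $\cJ$ takes a given value, that $D>n^{-3}$, and that $D$ is attained at a given $m$. Let $\Psi$ multiply $V_m$ by $n^4$ and each $V_l$, $l\in\cJ$, by $n^5$. Let $\Psi'$ do the same and then add $t\coloneqq1/|A_m'|_1$ to coordinate $m$ and $-b_lb_m\beta_{lm}t$ to each coordinate $l\in\cJ$. On $E$ we have $t\le n^3V_m$ and, by \eqref{eq:cramer}, $|\beta_{lm}|t\le n^3V_l$. Both maps enlarge $V_m$, and enlarge the coordinates in $\cJ$ by larger factors. Hence they send $E$ into itself, and \eqref{eq:pareto} applies to both.

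Passing from $\Psi V$ to $\Psi'V$ leaves $Wz$ unchanged and adds $v=b_mtA_m'$ to $Az$, where $|v|_1=1$. So $(U,\Psi V)$ and $(U-v,\Psi'V)$ give the same output. By \eqref{eq:laplace} and \eqref{eq:pareto},
\[
(1+\e+o(1))\,\E[\Delta^2\one_E]\ge\tfrac14(1-\e^{-1})\,\P(E).
\]
Summing over the a.s.\ disjoint events $E$ and removing the conditioning, we find $\P(D>n^{-3})=O(\gamma)$.

\smallskip\noindent\emph{Step 3: Only the signs in $\cJ$ are visible.}
Now let $E$ be the event that $\cJ$ takes a given value and $D\le n^{-3}$. Let $\Psi$ replace $V_l$, $l\in\cJ$, by
\[
n^3V_l-b_l\sum_{m\in\mathcal A\setminus\cJ}\beta_{lm}z_m .
\]
By \eqref{eq:cramer} the sum has modulus at most $n^2V_l$. Thus $\Psi$ sends $E$ into itself, and \eqref{eq:pareto} applies. Put $v=\sum_{m\in\mathcal A\setminus\cJ}A_m'z_m$, so that $|v|_1\le1/n$. The output at $(U-v,\Psi V)$ is
\[
F'\coloneqq F\Big(U+n^3\sum_{l\in\cJ}A_lz_l,\ n^3\sum_{l\in\cJ}W_lz_l\Big),
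\]
which depends only on $U$, $G$, $V$ and $b_\cJ=(b_l)_{l\in\cJ}$. Apply this transformation on each such $E$, and the identity on $\{D>n^{-3}\}$. By \eqref{eq:laplace} and \eqref{eq:pareto}, the law of the transformed pair is at most $1+o(1)$ times the law of $(U,V)$, and $y$ changes with probability at most $1/n$. Define $\Delta'\coloneqq\frac12-yF'/d$ on $\{D\le n^{-3}\}$ and $\Delta'\coloneqq\Delta$ elsewhere. Then
\begin{equation}\label{eq:tv}
\text{the laws of }(\Delta_\theta,G,\xi)\text{ and }(\Delta',G,\xi)\text{ have total variation distance }o(1).
\end{equation}
In particular, $\E[\Delta'^2]=O(\gamma)$. Consider the events
\[
\Omega_0\coloneqq\big\{D\le n^{-3},\ \cJ=\{1,2\}\big\},\qquad
\Omega_1\coloneqq\big\{D\le n^{-3},\ \cJ=\{3,(G,j)\}\text{ for some }j\big\}.
\]
For every other set of at most two indices, the corresponding signs are independent of $b_0$. On $\{D\le n^{-3}\}\setminus(\Omega_0\cup\Omega_1)$ we therefore have $\E[\Delta'^2\mid U,G,V]\ge1/4$. Together with Step 2 this gives
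\begin{equation}\label{eq:cover}
\P(\Omega_0\cup\Omega_1)\ge1-O(\gamma).
\end{equation}

\noindent\emph{Step 4: One of the two events is rare.}
We claim that
\begin{equation}\label{eq:dich}
\P(\Omega_0)\wedge\P(\Omega_1)\le\gamma^{1/5}+o(1).
\end{equation}
We may assume $\P(\Omega_0)>0$, so that $W_1,W_2$ is a basis of $\R^2$. In this step we expand every column in this basis, $W_m=\beta_{1m}W_1+\beta_{2m}W_2$, and put
\[
N_m\coloneqq V_m\max_{l=1,2}\frac{|\beta_{lm}|}{V_l},\qquad N_*\coloneqq\max_{j\in[M]}N_{(G,j)} .
\]
On $\Omega_0$ we have $N_3,N_*\le1$ by \eqref{eq:cramer}. Suppose that $\cJ=\{3,m\}$ with $m=(G,j)$, and normalize the volume of $\{1,2\}$ to one. The volume of $\cJ$ is at most $2N_3N_m$. By comparison with the pairs containing $1$ or $2$, it is at least $N_3\vee N_m$, and it is positive. Hence $N_3,N_*\ge1/2$ on $\Omega_1$.

Given $(G,V_1,V_2)$, the $N_m$ with $m\notin\{1,2\}$ are independent multiples of Pareto variables. Each of them, if it is at least $1/2$, exceeds $1$ with conditional probability at least $2^{-\alpha}=1-o(1)$. Apply this to $N_3$ and to the first $j$ with $N_{(G,j)}\ge1/2$. We see that $N_3,N_*>1$ on $\Omega_1$, up to an event of probability $o(1)$. By \eqref{eq:cover}, the probability that exactly one of $N_3,N_*$ exceeds $1$ is $O(\gamma)$. These two variables are independent given $(V_1,V_2)$, and so
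\[
\E[q\wedge(1-q)]=O(\gamma)\qquad\text{for}\qquad q\coloneqq\P(N_3>1\mid V_1,V_2)=1\wedge\max_{l=1,2}|\beta_{l3}|^\alpha V_l^{-\alpha}.
\]
The $V_l^{-\alpha}$ are uniform on $[0,1]$. Let $\beta=\max_l|\beta_{l3}|^\alpha$ and $x=\gamma^{1/5}$. If $x\le\beta\le1/x$, then $q\in[x^2/4,1/2]$ whenever both $V_l^{-\alpha}$ lie in $[x/4,x/2]$. This gives $\E[q\wedge(1-q)]\ge\gamma^{4/5}/64$, a contradiction for small $\gamma$. If $\beta<x$, then $\P(\Omega_1)\le\E[q]+o(1)\le x+o(1)$. If $\beta>1/x$, then $\P(\Omega_0)\le\P(q<1)\le x$. This proves \eqref{eq:dich}.

\smallskip\noindent\emph{Step 5: Conclusion.}
If $\P(\Omega_0)\ge\P(\Omega_1)$, put $\Omega=\Omega_0$ and $J=0$. Otherwise put $\Omega=\Omega_1$, define $J$ on $\Omega_1$ by $\cJ=\{3,(G,J)\}$, and set $J=2$ elsewhere. Then (a) holds, and $\P(\Omega^c)=O(\gamma^{1/5})$ by \eqref{eq:cover} and \eqref{eq:dich}.

On $\Omega$ we have $y(-1)^{\xi_J}=\chi(U)\prod_{l\in\cJ}b_l$, and therefore
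\[
|\Delta'-\xi_J|=\Big|\frac12-\frac{F'}d\,\chi(U)\prod_{l\in\cJ}b_l\Big|\eqqcolon\Delta'' .
\]
On $\Omega$, the pair $b_\cJ$ is uniform on $\{\pm1\}^2$ given $(U,G,V,\xi)$. Hence $\Delta''$ is independent of $\xi$ given $(G,V)$. Restricting to $\xi_J=0$ gives $(1-\gamma)\E[\Delta''^2\one_\Omega]\le\E[\Delta'^2]=O(\gamma)$. Since $\Delta'$ is bounded and $\xi$ is independent of $(G,V)$, we conclude that
\begin{equation}\label{eq:copy}
\E\big[|\Delta'-\xi_J|(\xi_0+\xi_1+\xi_J)\big]\le3\gamma\,\E[\Delta''\one_\Omega]+O(\gamma)\,\P(\Omega^c)=O(\gamma^{6/5}).
\end{equation}

Property (b) follows from \eqref{eq:tv}, \eqref{eq:copy} and the inequalities
\[
\Delta'^2\ge\xi_J-2|\Delta'-\xi_J|\xi_J,\qquad\Delta'\xi_1\ge\xi_J\xi_1-|\Delta'-\xi_J|\xi_1 .
\]
For (c), integrate out the independent variable $\zeta$ first. Since $\psi(16\tau C)<\infty$, the functions $x\mapsto\E[w(x)w^s]$ are bounded and Lipschitz on $\{|dx|\le2C\}$, uniformly in $s\in[-1,1]$. By \eqref{eq:tv} we may thus replace $\Delta_\theta$ by $\Delta'$. On $\{\xi_0=\xi_1=\xi_J=0\}$ we have $H=w^{\xi_J}=1$, while $\E[w(x)]\le\varphi(|dx|)\le1$. On the complement, replacing $\Delta'$ by $\xi_J$ changes the expectation by $O(\gamma^{6/5})$ in view of \eqref{eq:copy}.\hfill\qed

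\begin{thebibliography}{99}
\bibitem{AK} P. Alquier and W. Kengne. Minimax optimality of deep neural networks on dependent data via PAC-Bayes bounds. arXiv:2410.21702, 2024.
\bibitem{Au} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{Advances in Neural Information Processing Systems} 20, 2007.
\bibitem{BKST} S. Bieringer, G. Kasieczka, M. F. Steffen and M. Trabs. The surrogate Gibbs-posterior of a corrected stochastic MALA: Towards uncertainty quantification for neural networks. arXiv:2310.09335, 2023.
\bibitem{Ca} O. Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS, 2007.
\bibitem{CA} B.-E. Ch\'erief-Abdellatif. Convergence rates of variational inference in sparse deep learning. \emph{International Conference on Machine Learning}, 2020.
\bibitem{DRZ} D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.} 40, 2012.
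\bibitem{DT} A. S. Dalalyan and A. B. Tsybakov. Aggregation by exponential weighting and sharp oracle inequalities. \emph{Conference on Learning Theory}, 2007.
\bibitem{De} B. Derrida. Random-energy model: An exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 1981.
\bibitem{GL} P. Gr\"unwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. \emph{Machine Learning} 66, 2007.
\bibitem{LM} G. Lecu\'e and S. Mendelson. On the optimality of the aggregate with exponential weights for low temperatures. \emph{Bernoulli} 19, 2013.
\bibitem{ST} M. F. Steffen and M. Trabs. A PAC-Bayes oracle inequality for sparse neural networks. arXiv:2204.12392, 2022.
\bibitem{TD} L. Tinsi and A. S. Dalalyan. Risk bounds for aggregated shallow neural networks using Gaussian prior. arXiv:2112.11086, 2021.
\bibitem{WY} C. Wang and Y. Yang. PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219, 2026.
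\bibitem{Zh} T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory} 52, 2006.
\bibitem{ZS} X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. \emph{Conference on Learning Theory}, 2025.
\end{thebibliography}
\end{document}
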